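# Best-of-Both-Worlds Learning on Weakly Observable Graphs in Constant Expected Time, with an Optimal Time–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation is needed for best-of-both-worlds learning with a weakly observable feedback graph on $K$ arms. Lee and Yoo (2026) reached $O(K\log K)$ expected time per round, at the price of extra logarithmic factors in the regret. We give a policy with $O(1)$ expected time per round and smaller regret. Up to lower-order terms, its regret is $O(D_*^{1/3}T^{2/3})$ in adversarial regimes and $O(D_*\log T/\Delta_{\min}^2)$ in stochastic regimes. Here $D_*=\delta_*\log(eK_1/\delta_*)$, where $\delta_*$ is the fractional weak domination number and $K_1$ counts the arms without self-loops. More generally, for every $b$ the policy can also be run in $O(b)$ worst-case time per round, with $D_*$ replaced by $\max\{D_*,K_1/b\}$. We prove that this dependence on $\delta_*$, $K_1$ and $b$ is optimal up to universal constants in both regimes.

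## 1 Introduction

In online learning with a feedback graph, playing an arm reveals the losses of its out-neighbors (Mannor and Shamir, 2011). Multi-armed bandits and prediction with expert advice are special cases. When the graph is weakly observable, the learner may have to play bad arms in order to see good ones. The minimax regret then grows as $T^{2/3}$ (Alon et al., 2015; Chen et al., 2021).

A best-of-both-worlds (BOBW) policy keeps this rate against an adversary and has logarithmic regret on stochastic losses, without being told which case it faces (Bubeck and Slivkins, 2012). Kong et al. (2022) and Ito et al. (2022) obtained such guarantees for weakly observable graphs up to powers of $\log T$. Dann et al. (2023) removed the extra powers by a reduction, and Tsuchiya and Ito (2024) did so with Follow-the-Regularized-Leader (FTRL). Lee and Yoo (2026) then addressed computation. Their Follow-the-Perturbed-Leader (FTPL) policy avoids convex optimization and runs in $O(K\log K)$ expected time, but it loses factors of $\log K$ in both regimes.

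**Table 1.** Leading terms of the regret, with $D_b=\max\{D_*,K_1/b\}$. The weak domination number $\delta$ and the fractional domination number $\delta'_*$ are both at least $\delta_*$. Tsuchiya and Ito note that $\delta$ can be replaced by $\delta_*$ in the second row. The first three policies, as stated, recompute a $K$-dimensional distribution in each round.

| Reference | Stochastic | Adversarial | Time per round |
|---|---|---|---|
| Ito et al. (2022) | $\delta\log T\log(KT)/\Delta_{\min}^2$ | $(\delta\log T\log(KT))^{1/3}T^{2/3}$ | $\Omega(K)$ |
| Dann et al. (2023) | $\delta\log K\log T/\Delta_{\min}^2$ | $(\delta\log K)^{1/3}T^{2/3}$ | $\Omega(K)$ |
| Tsuchiya and Ito (2024) | $\delta'_*\log K\log T/\Delta_{\min}^2$ | $(\delta'_*\log K)^{1/3}T^{2/3}$ | $\Omega(K)$ |
| Lee and Yoo (2026) | $\delta_*\log^2K\log T/\Delta_{\min}^2$ | $(\delta_*\log^3K)^{1/3}T^{2/3}$ | $O(K\log K)$ expected |
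| **Algorithm 1** | $D_b\log T/\Delta_{\min}^2$ | $D_b^{1/3}T^{2/3}$ | $O(1)$ expected, $O(b)$ worst case |
| **Lower bound** | $D_b\log T/\Delta_{\min}^2$ | $D_b^{1/3}T^{2/3}$ | $O(b)$ worst case |

**Contributions.** We improve the running time and both regret bounds of Lee and Yoo simultaneously.

- The expected time per round falls from $O(K\log K)$ to $O(1)$.
- The leading regret terms depend on $\delta_*\log(eK_1/\delta_*)$. This also improves the factor $\delta_*\log K$ of the best slower policies. The guarantee extends to corrupted losses, in the refined form of Masoudian and Seldin (2021).
- We determine the price of a hard time limit. Worst-case time $O(b)$ replaces $D_*$ by $D_b$, and on disjoint unions of stars no policy does better in either regime. There, worst-case time $\Theta(K_1/D_*)$ is necessary and sufficient for the optimal regret.

## 2 Preliminaries

Let $G=(V,E)$ be a known directed graph with $V=[K]$ and neighborhoods $V^{\rm in}(i)$ and $V^{\rm out}(i)$. In round $t$ the environment picks $\ell_t\in[0,1]^K$, possibly depending on earlier plays and losses. The policy plays $i_t$, and the losses of $V^{\rm out}(i_t)$ are revealed. The regret is
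$$
\mathrm{Reg}_T=\max_{u\in V}\ \mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,u}).
$$
The *adversarial regime with self-bounding constraints* $(\Delta,C,T)$ of Zimmert and Seldin (2021) is defined by
$$
\mathrm{Reg}_T\ge \mathbb E\sum_{t=1}^T\Delta_{i_t}-C,\tag{1}
$$
where $\Delta\in[0,1]^K$ and $C\ge0$. It includes stochastic losses ($C=0$) and corrupted stochastic losses. As in the earlier work, $\Delta$ has a unique zero $i^*$, and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. All constants hidden by $O$ and $\Omega$ are universal.

### 2.1 Weakly observable graphs

The graph is weakly observable if every arm has an in-neighbor, and some arm is observed neither by itself nor by all other arms. Let $V_1$ be the set of arms without self-loops and let $V_2=V\setminus V_1$. Their sizes are $K_1\ge1$ and $K_2$. Following Chen et al. (2021), define
$$
\delta_*=\min\Big\{\sum_jx_j:\ x\in[0,1]^K,\ \sum_{j\in V^{\rm in}(i)}x_j\ge1\ \text{ for all } i\in V_1\Big\},
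$$
and let $x^*$ be a minimizer. Then $1\le\delta_*\le D_*\le K_1$.

### 2.2 Model of computation

Arithmetic, rounding, $\exp$, $\log$, memory access and uniform random draws take unit time. Reading one revealed loss also takes unit time, and unread losses disappear at the end of the round. As in Lee and Yoo (2026), $x^*$ is computed once, before play. We use $O(K+|E|)$ further preprocessing time.

An *alias table* for a distribution on $n$ points is built in $O(n)$ time and returns a sample in $O(1)$ worst-case time (Vose, 1991).

### 2.3 Frameworks for BOBW and fast policies

Most BOBW analyses bound the regret by the number of suboptimal plays and then apply (1). Dann et al. (2023), building on Agarwal et al. (2017), do this by setting one candidate arm against a learner on the other arms, which is credited with its own regret bound. We adopt this architecture. We replace their epochs by random restarts, a form of reservoir sampling (Vitter, 1985). This lets the learner have fixed parameters.

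For adversarial multi-armed bandits, Chewi et al. (2022) and Sato and Ito (2025) gave fast implementations of Exp3. The latter rebuild alias tables in the background, as we do. On a graph there is a further obstacle: the benefit of a small dominating set comes from reading many losses in one round. The policy must therefore choose which losses to read, as in prediction with limited advice (Seldin et al., 2014).

Our learner uses potential-based weights in the style of Audibert and Bubeck (2009), square-root observation probabilities (Avner et al., 2012), and interleaved copies to absorb delay (Weinberger and Ordentlich, 2002). Sharper logarithmic factors for purely adversarial graph feedback were obtained by He and Zhang (2022), Eldowa et al. (2023) and Chen et al. (2023).

## 3 Proposed Policy

The policy has three layers. A *probe* plays one arm and reads at most $b$ losses. A *block learner* uses probes to compete with all arms except a candidate. An outer rule chooses between the candidate and the learner.

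### 3.1 Choice of parameters

Fix an integer $b\ge1$. Starting from $d=\delta_*$, replace $d$ by $\min\{2d,K_1\}$ as long as $d\log(eK_1/d)<K_1/b$. Then set
$$
L=\log(eK_1/d),\qquad D=dL,\qquad \Lambda=\log(eK).
$$
Thus $D_b\le D\le\min\{2D_b,K_1\}$ and $1\le L\le\Lambda$. Fix an integer block length $B\ge\max\{2,DL\}$, and let
$$
M=B\Lambda+K_2,\qquad A_t=D^{1/3}t^{2/3}+\sqrt{Mt}.
$$
The default is $B=2K$, which is allowed because $DL=dL^2\le4K_1/e$. It gives $M=O(K\log K)$.

The logarithm of the weight $w$ of arm $i$ will move at a rate proportional to
$$
r_i(w)=\begin{cases}\min\{\sqrt{K_1w},\ \max(L,Dw),\ \Lambda\},&i\in V_1,\\ \min\{\sqrt{K_2w},\ \Lambda\},&i\in V_2.\end{cases}\tag{2}
$$
The square root slows light arms, so that they rarely need to be read. The middle term reflects how often the graph lets us observe an arm. The cap $\Lambda$ allows the weights to be frozen for a whole block.

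### 3.2 Probes

We first cut the fractional dominating set into small groups.

**Lemma 1.** In $O(K+|E|)$ time one can construct a list of groups $U\subseteq V_1$, each with a weight $x_U>0$ and an arm $j_U$, such that
$$
U\subseteq V^{\rm out}(j_U),\qquad |U|\le\lceil K_1/d\rceil,\qquad \sum_Ux_U\le3d,\qquad \rho_i:=\sum_{U\ni i}x_U\in[1,2]\quad(i\in V_1).
$$

Let $w\ge0$ be a weight vector with total $W\in(0,2]$, and let $\pi=w/W$. For $i\in V_1$ and each group $U$, put
$$
s_i=\min\{\sqrt{K_1w_i},L\},\qquad z_U=L+\frac D{K_1}\sum_{i\in U}s_i,\qquad Z=\sum_Ux_Uz_U.
$$
A probe does one of the following, each with probability $1/2$.

1. Draw $i\sim\pi$, play a fixed in-neighbor of $i$, and read the set $\mathcal R=\{i\}\cap V_1$.
2. Draw $U$ with probability $x_Uz_U/Z$ and play $j_U$. Read a set $\mathcal R\subseteq U$ that contains each $i\in U$ with probability $s_i/z_U\le1$.

In the second case $\mathcal R$ is drawn by systematic sampling (Madow, 1949). Lay half-open intervals of lengths $s_i/z_U$ end to end, draw $\zeta$ uniformly from $[0,1)$, and keep the intervals that meet $\zeta+\mathbb Z$.

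**Lemma 2.** A probe satisfies $|\mathcal R|\le\lceil K_1/D\rceil\le b$ and, for $i\in V_1$,
$$
o_i:=\Pr(i\in\mathcal R)=\frac{\pi_i}2+\frac{\rho_is_i}{2Z}\ge\frac{r_i(w_i)}{12D}.
$$
After $O(K)$ work on $w$, each probe can be drawn in $O(K_1/d)$ time.

### 3.3 Block learner and unbiased loss estimator

The learner takes an excluded arm $c$, an integer $N\ge8M$ and a scale $h\ge4A_N$. It sets
$$
\gamma=DN/h^2,\qquad\kappa=K_2N/h^2 .
$$
In each round it offers a distribution $\pi_t$ on $V\setminus\{c\}$. Conditionally on the past and on $\ell_t$, the round is a *probe round* with probability $\gamma$ and a *sampling round* with probability $\kappa$. In a sampling round, $i_t\sim\pi_t$ is played, and its loss is read if $i_t\in V_2$.

Let $n_i=K_1$ for $i\in V_1$ and $n_i=K_2$ for $i\in V_2$. Let $f_i:\mathbb R\to(0,\infty)$ be the inverse of the increasing bijection
$$
w\mapsto\int_{1/n_i}^w\frac{dz}{z\,r_i(z)} .
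$$
The function $r_i$ consists of $O(1)$ power-function pieces, so $f_i$ can be evaluated in $O(1)$ time.

The learner divides its life into blocks $0,1,2,\dots$ of $B$ rounds. In block $0$ it offers a fixed arm other than $c$. Later blocks alternate between two copies of a vector $(\theta_i)_{i\ne c}$, each initially zero. Throughout a block, the active copy determines $w_i=f_i(\theta_i)$, $w_c=0$, $W=\sum_iw_i$ and $\pi_t=\pi=w/W$.

A round is *blind* if it lies in block $0$, or if its block has already had $k=\lceil B/L\rceil+1$ probe rounds. In a blind round we set $\hat\ell_t=0$, and a probe simply plays $c$. In other rounds, for $i\neq c$,
$$
\hat\ell_{t,i}=\begin{cases}\mathbb 1[\text{probe round},\ i\in\mathcal R]\ \ell_{t,i}/(\gamma o_i),&i\in V_1,\\ \mathbb 1[\text{sampling round},\ i_t=i]\ \ell_{t,i}/(\kappa\pi_i),&i\in V_2.\end{cases}
$$
Let $\hat L$ be the sum of these estimates over the block. The active copy is then updated by
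$$
\theta_i\leftarrow\theta_i+\big(B\,\mathbb 1[W\le1]-\hat L_i\big)/h.\tag{3}
$$
The indicator takes the place of the normalizing constant of FTRL, so no equation has to be solved.

**Lemma 3.** The weights always satisfy $W\le2$. Suppose the learner lives for a bounded random number $\tau$ of rounds with $\mathbb E\tau\le N$, and that whether it is alive in a round is decided before that round's draws. Then, for every $u\ne c$,
$$
\mathbb E\sum_{t\text{ in its life}}\big(\langle\pi_t,\ell_t\rangle-\ell_{t,u}\big)\le80h .
$$
Both expectations are conditional on the history at the learner's start.

### 3.4 Random restarts

The outer rule keeps a candidate $c$, a threshold $H$ and a credit $X$. The credit estimates the candidate's lead over the learners, minus their regret bounds. A large credit makes all exploration rare. Define
$$
a_t=640A_t,\qquad p_t(s)=\Big(\frac{a_t}s\Big)^3+\frac{640^2K_2t}{s^2},\qquad t_0=\lceil8M\rceil .
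$$

> **Algorithm 1.** Play arm $1$ in rounds $t<t_0$. Set $c=1$, $X=0$ and $H=a_{t_0}$. For $t=t_0,t_0+1,\dots$:
>
> **Step 1 (restart).** Let $S=\max\{X,a_t\}$. If $S\ge H$, replace the learner by a new one with parameters $(c,\ N=t,\ h=S/160)$, and set $H\leftarrow2S$ and $X\leftarrow X-S/2$.
>
> **Step 2 (play).** Let $\gamma_t,\kappa_t$ be the current learner's values of $\gamma,\kappa$. Put
> $$S_t=\max\{X,a_t\},\quad q_t=\min\{1,p_t(S_t)\},\quad \xi_t=\frac t{S_t^2}+\frac1t,\quad \nu_t=(1-\gamma_t-2\xi_t)q_t .$$
> Do exactly one of the following.
> - With probability $\gamma_t$, run a probe round.
> - With probability $\xi_t$, draw $i\sim\pi_t$, play an in-neighbor of $i$, and add $\ell_{t,i}/\xi_t$ to $X$.
> - With probability $\xi_t$, play an in-neighbor of $c$, and subtract $\ell_{t,c}/\xi_t$ from $X$.
> - With probability $\nu_t$, play $i_t\sim\pi_t$. Independently, with probability $\kappa_t/\nu_t$, count this as a sampling round.
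> - Otherwise, play $c$.
>
> **Step 3 (refresh).** With probability $2/(t+1)$, independently of everything else, do the following. If $i_t\ne c$, set $c\leftarrow i_t$ and $X\leftarrow0$. Then, whether or not $c$ changed, set $H\leftarrow\max\{X,a_t\}$.

Appendix C.1 checks that these probabilities are valid.

### 3.5 Theoretical guarantee

The following results hold for every weakly observable graph and every horizon. The policy does not know $T$, $\Delta$ or $C$.

**Theorem 4 (computation).** In each round, Algorithm 1 reads at most $b$ losses and takes $O(1+K/B)$ expected time and $O(b+K/B)$ worst-case time. For $B=2K$, these times are $O(1)$ and $O(b)$. The expected number of losses read in $T$ rounds is $O(K(T/D)^{2/3})$.

**Theorem 5 (adversarial regime).** Algorithm 1 satisfies
$$
\mathrm{Reg}_T=O\big(D^{1/3}T^{2/3}+\sqrt{MT}\big).
$$

**Theorem 6 (self-bounding constraints).** Let $\lambda_0=\log(e+T\Delta_{\min}^3/D)$ and $\lambda_1=\log(e+T\Delta_{\min}/C)$. Under (1), Algorithm 1 satisfies
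$$
\mathrm{Reg}_T=O\left(\frac{D\lambda_0}{\Delta_{\min}^2}+\frac{K_2\lambda_0+M}{\Delta_{\min}}+\min\left\{C,\ \Big(\frac{DC^2\lambda_1}{\Delta_{\min}^2}\Big)^{1/3}+\sqrt{\frac{C(K_2\lambda_1+M)}{\Delta_{\min}}}\right\}\right),
$$
where the minimum is zero if $C=0$.

In particular, $b=\lceil K_1/D_*\rceil$ and $B=2K$ give constant expected time and, for $T\ge2$, the bounds
$$
O\Big(D_*^{1/3}T^{2/3}+\sqrt{KT\log K}\Big)\qquad\text{and}\qquad O\Big(\frac{D_*\log T}{\Delta_{\min}^2}+\frac{K_2\log T+K\log K}{\Delta_{\min}}+C\Big).
$$
The corresponding bounds of Lee and Yoo (2026, Theorems 4 and 5) are
$$
O\Big((\delta_*\log^3K)^{1/3}T^{2/3}+\sqrt{KT}\log K\Big)\qquad\text{and}\qquad O\Big(\frac{\delta_*\log^2K\log T}{\Delta_{\min}^2}+\frac{K\log^2K\log T}{\Delta_{\min}}+C\Big).
$$

Our proofs use only that $x^*$ covers $V_1$ and that the arms of $V_2$ have self-loops. One may therefore also take $V_1=V$. Then $K_2=0$ and $D_*=\delta'_*\log(eK/\delta'_*)$, which compares directly with Tsuchiya and Ito (2024).

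## 4 Lower Bounds

Call a policy *$b$-limited* if it reads at most $b$ losses per round. It may use unlimited computation otherwise. Every policy with worst-case time $b$ is $b$-limited.

Let $\mathcal I\subseteq V_1$ be a set of at least two arms with no edges among them. Fix $v\in\mathcal I$ and let $J=\mathcal I\setminus\{v\}$. Let $J_1,\dots,J_m$ be disjoint nonempty subsets of $J$ such that no arm has out-neighbors in two of them. Put
$$
\Xi=\max\Big\{\frac{|J|}b,\ \sum_{l=1}^m\log(1+|J_l|)\Big\}.
$$

**Theorem 7.** Every $b$-limited policy has the following properties.

(a) Its worst-case regret at horizon $T$ is $\Omega(\min\{T,\Xi^{1/3}T^{2/3}\})$.

(b) Suppose it does not use the horizon and has worst-case regret $o(T)$. Then for every $\Delta\in(0,1/16]$ there is a stochastic environment with $\Delta_{\min}=\Delta$ in which $\liminf_{T\to\infty}\mathrm{Reg}_T/\log T=\Omega(\Xi/\Delta^2)$.

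(c) If its worst-case regret at horizon $T$ is at most $R\le T/512$, then in some environment it reads $\Omega(|J|T^2/R^2)$ losses in expectation.

For large $T$, the part of (a) that does not involve $b$ is essentially due to Chen et al. (2023), whose mixture method we use. The change of environment in (b) follows Auer and Chiang (2016).

**Tightness.** Given integers $m\ge1$ and $K_1\ge2m$, take $m$ self-looped hubs and divide $K_1$ leaves among them as evenly as possible. Each hub observes its own leaves, and leaves observe nothing. Then $\delta_*=K_2=m$. Let $\mathcal I$ be the set of leaves, and let $J_l$ be the leaves of hub $l$ other than $v$. This gives
$$
\Xi\ge\max\{(K_1-1)/b,\ m\log\lfloor K_1/m\rfloor\}=\Omega(D).
$$
On these graphs we therefore have the following for every $b$.

- Theorem 5 is optimal once $T\ge M^3/D^2$.
- The coefficient of $\log T$ in Theorem 6 is optimal, since $K_2\le D$.
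- For large $T$, the number of reads in Theorem 4 is optimal among policies with regret $O(D^{1/3}T^{2/3})$.
- Constant expected time forces regret $\Omega(\min\{T,\sqrt{KT}\})$, by (c). So the lower-order term in Theorem 5 is necessary up to a factor $\sqrt{\log K}$.

The leading terms are also tight on any graph in which $\mathcal I$ can be a constant fraction of $V_1$, whenever $b\le K_1/D_*$.

## 5 Conclusion

BOBW learning on weakly observable graphs is possible in constant expected time per round. Under a worst-case time limit $b$, the single quantity $\max\{\delta_*\log(eK_1/\delta_*),K_1/b\}$ governs both regimes. This optimality is in terms of $(\delta_*,K_1,b)$, and particular graphs can be easier. Our policy is not an FTPL rule, its constants are large, and we have not evaluated it empirically. We also leave open the factor $\sqrt{\log K}$ in the lower-order term.

## A Proofs of Lemmas for Section 3

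Throughout, $\mathbb E_t$ denotes expectation given $\ell_t$ and everything before round $t$.

### A.1 Proof of Lemma 1

For each $i\in V_1$, go through its in-neighbors $j$ with $x_j^*>0$, adding $i$ to the list of $j$. Stop when the values $x_j^*$ visited sum to at least $1$. Since $x_j^*\le1$, this sum lies in $[1,2]$. If the list of $j$ has length $m_j$, it follows that $\sum_jx_j^*m_j\le2K_1$.

Cut the list of $j$ into at most $1+m_jd/K_1$ groups of size at most $\lceil K_1/d\rceil$. Give each of them the weight $x_j^*$ and the arm $j$. The total weight is at most $\delta_*+2d\le3d$. ∎

### A.2 Proof of Lemma 2

Since $\sum_{i\in U}s_i/z_U\le K_1/D$, systematic sampling returns at most $\lceil K_1/D\rceil$ arms. Summing $(x_Uz_U/Z)(s_i/z_U)$ over $U\ni i$ gives the formula for $o_i$.

By Cauchy–Schwarz and $W\le2$, we have $\sum_is_i\le\sqrt2K_1$. Hence
$$
Z=L\sum_Ux_U+\frac D{K_1}\sum_i\rho_is_i\le3D+2\sqrt2D\le6D.\tag{4}
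$$
Therefore $o_i\ge w_i/4+s_i/(12D)\ge(Dw_i+s_i)/(12D)$, and $Dw_i+s_i\ge r_i(w_i)$ by (2).

We can draw $U$ without computing every $z_U$. Choose one of the two summands of $Z$ in (4) in proportion to its value.

- For the first, draw $U$ in proportion to $x_U$.
- For the second, draw $i$ in proportion to $\rho_is_i$, and then draw $U\ni i$ with probability $x_U/\rho_i$.

This selects $U$ with probability $x_Uz_U/Z$. Only the alias tables for $\pi$ and $(\rho_is_i)_i$ depend on $w$, and they take $O(K)$ time. The others are built in preprocessing. Once $U$ is drawn, computing $z_U$ and $\mathcal R$ takes $O(|U|)=O(K_1/d)$ time. ∎

### A.3 Proof of Lemma 3

The conditions $N\ge8M$, $h\ge4A_N$ and $B\ge DL$ imply
$$
\frac{B\Lambda}h\le\log2,\qquad B\Lambda\le\frac{h^2}{16N},\qquad\gamma\le\frac D{16B\Lambda}\le\frac1{16L^2},\qquad\gamma N\le h.\tag{5}
$$
We have $(\log f_i)'=r_i(f_i)\le\Lambda$, so update (3) at most doubles each weight. If $W>1$, no weight increases. Initially $W\le2$, so $W\le2$ always.

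**Potential.** Let $\phi_i(\theta)=\int_{-\infty}^\theta f_i$. For each copy define
$$
\Psi=\sum_{i\ne c}\phi_i(\theta_i)-\theta_u .
$$
For $z\le1/n_i$ we have $r_i(z)=\sqrt{n_iz}$. Thus $\phi_i(0)=\int_0^{1/n_i}dz/r_i(z)=2/n_i$, and initially $\Psi\le4$.

The convex function $\phi_u(\theta)-\theta$ is minimized at $\theta^*=f_u^{-1}(1)$, so $\Psi\ge-\theta^*$ at all times. For $u\in V_1$,
$$
\theta^*\le\int_{1/K_1}^1\frac{dz}{z\sqrt{K_1z}}+\int_{1/K_1}^{1/d}\frac{dz}{zL}+\int_{1/d}^1\frac{dz}{Dz^2}+\int_{1/K_1}^1\frac{dz}{z\Lambda}\le2+\frac{L-1}L+\frac1L+1=4 .
$$
For $u\in V_2$, the analogous calculation gives $\theta^*\le3$. So the potential of each copy falls by at most $8$ in total.

**One block.** Put $\tilde\ell_t=\ell_t$ if the learner is alive and round $t$ is not blind. Otherwise put $\tilde\ell_t=\hat\ell_t=0$. For the analysis, an unfinished last block is completed with these zeros and updated by (3).

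Condition on the start of a block other than block $0$. Let $P_i=\gamma o_i$ on $V_1$ and $P_i=\kappa\pi_i$ on $V_2$. Whether a round is blind is known before its draws. Hence $\mathbb E_t\hat\ell_{t,i}=\tilde\ell_{t,i}$ and $\mathbb E_t\hat\ell_{t,i}^2\le1/P_i$. By the tower property,
$$
\bar L_i:=\mathbb E\hat L_i=\mathbb E\sum_t\tilde\ell_{t,i}\in[0,B],\qquad\mathbb E\hat L_i^2\le B^2+B/P_i .
$$
Let $\mu=B\,\mathbb 1[W\le1]$ and $g_i=(\mu-\hat L_i)/h\le B/h$. The function $\phi_i''=f_i\,r_i(f_i)$ is nondecreasing, and $r_i(2w)\le2r_i(w)$. So $\phi_i''\le4w_ir_i(w_i)$ on $(-\infty,\theta_i+B/h]$. By Taylor's theorem, $\Psi$ increases by at most
$$
\sum_iw_ig_i-g_u+2\sum_iw_ir_i(w_i)g_i^2 .
$$
The linear part has expectation
$$
\frac1h\Big[(W-1)\big(\mu-\langle\pi,\bar L\rangle\big)-\big(\langle\pi,\bar L\rangle-\bar L_u\big)\Big].
$$
The product $(W-1)(\mu-\langle\pi,\bar L\rangle)$ is nonpositive by the choice of $\mu$.

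For the quadratic part, we use $\mathbb Eg_i^2\le(2B^2+B/P_i)/h^2$ and $\sum_iw_ir_i(w_i)\le2\Lambda$. Lemma 2 and Cauchy–Schwarz give, with sums over $i\ne c$,
$$
\sum_{i\in V_1}\frac{w_ir_i(w_i)}{P_i}\le\frac{24D}\gamma=\frac{24h^2}N,\qquad\sum_{i\in V_2}\frac{w_ir_i(w_i)}{P_i}\le\sum_{i\in V_2}\frac{2\sqrt{K_2w_i}}\kappa\le\frac{3h^2}N .
$$
By (5), the quadratic part thus has expectation at most $8B^2\Lambda/h^2+54B/N\le55B/N$. We conclude that
$$
\langle\pi,\bar L\rangle-\bar L_u\le h\,\mathbb E[\Psi_{\rm before}-\Psi_{\rm after}]+55hB/N .
$$

**Summation.** At most $\tau/B$ blocks after block $0$ are started. Summing over both copies bounds the expected regret on the losses $\tilde\ell_t$ by $16h+55h$.

It remains to count blind rounds, each of which adds at most $1$. The number of probe rounds in a block is dominated by $n\sim\mathrm{Bin}(B,\gamma)$, and by (5),
$$
\Pr(n\ge k)\le\frac{\mathbb E[n(n-1)]}{k(k-1)}\le L^2\gamma^2\le\gamma .
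$$
So the expected number of blind rounds is at most $B+\gamma N\le2h$. The total is at most $73h$. ∎

## B Outline of the Regret Analysis

Define
$$
F_t(s)=s\,p_t(s),\qquad\varepsilon_t=F_t(S_t)/t .
$$
A potential argument shows that all costs of round $t$ are of order $\varepsilon_t+1/t$.

**Lemma 8.** $\mathrm{Reg}_T=O\big(M+\log T+\sum_{t=t_0}^T\mathbb E\varepsilon_t\big)$.

The refresh rule then relates these costs to the number of plays away from any fixed arm. For $z>0$ let
$$
\lambda(z)=\log(e+T/z),\qquad\Gamma(z)=\big(Dz^2\lambda(z)\big)^{1/3}+\sqrt{z\big(K_2\lambda(z)+M\big)},
$$
and let $\Gamma(0)=0$. Since $z\lambda(z)$ is increasing, so is $\Gamma$. Also $\Gamma(2z)\le2\Gamma(z)$.

**Lemma 9.** For $v\in V$, let $Q_v=\mathbb E\sum_{t=1}^T\mathbb 1[i_t\ne v]$. Then $\sum_{t=t_0}^T\mathbb E\varepsilon_t=O(\Gamma(Q_v))$.

Together, the lemmas show that in every environment and for every arm $v$,
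$$
\mathrm{Reg}_T=O\big(\Gamma(Q_v)+M+\log T\big).\tag{6}
$$
Theorems 5 and 6 both follow from (6).

## C Proofs of Lemmas for Appendix B

### C.1 Basic properties of Algorithm 1

Both $p_t$ and $F_t$ are decreasing, and for $s>0$,
$$
F_t(2s)\le\tfrac12F_t(s),\quad F_t(s/2)\le4F_t(s),\quad\int_s^\infty p_t\le F_t(s),\quad p_{t+1}(s)\le\big(1+\tfrac3t\big)p_t(s).\tag{7}
$$
Since $M\ge K_2$, we have $1\le p_t(a_t)\le2$, and hence $q_t\le p_t(S_t)\le2q_t$. Since $D\le M\le t$, we have $a_t=O(t)$.

Every learner starts with $N\ge8M$ and $h\ge a_N/160=4A_N$, as required. In Step 2 we always have $S_t\le H=320h$ and $N\le t$. Also $\varepsilon_t\ge640^3Dt/S_t^2$. Therefore
$$
\gamma_t\le\frac{320^2Dt}{S_t^2}\le\varepsilon_t,\qquad\kappa_t\le\frac{320^2K_2t}{S_t^2}\le\frac{q_t}2,\qquad\frac2{S_t}\le\xi_t\le\varepsilon_t+\frac1t .\tag{8}
$$
From (5), $t\ge16$ and $S_t^2\ge640^2t$ we get $\gamma_t+2\xi_t\le1/2$. Thus $\nu_t\ge q_t/2\ge\kappa_t$, and all probabilities in Step 2 are valid.

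A refresh forces a restart in the next round, because $a_{t+1}\ge a_t$. Starting from round $N$, the expected number of rounds up to and including the next refresh is
$$
\sum_{t\ge N}\prod_{s=N}^{t-1}\Big(1-\frac2{s+1}\Big)=\sum_{t\ge N}\frac{N(N-1)}{t(t-1)}=N.\tag{9}
$$
So Lemma 3 applies to every learner, with its life cut off at $T$. The candidate is constant during a learner's life.

### C.2 Proof of Lemma 8

The claim is trivial if $T<t_0$. Fix a comparator $u$, and let $c_t$ be the candidate in Step 2 of round $t$. Define
$$
\sigma_t=\mathbb 1[c_t\ne u],\qquad y_t=\langle\pi_t,\ell_t\rangle-\ell_{t,c_t}.
$$
Let $\chi_t$ be the amount subtracted from $X$ in Step 1. It equals $80h$ if a learner of scale $h$ starts in round $t$, and zero otherwise. We have
$$
\mathbb E_t\ell_{t,i_t}\le\ell_{t,c_t}+q_ty_t+\gamma_t+2\xi_t,\qquad\ell_{t,c_t}-\ell_{t,u}=\sigma_t\big(\langle\pi_t,\ell_t\rangle-\ell_{t,u}-y_t\big).
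$$
Applying Lemma 3 to each learner with $c\ne u$ gives
$$
\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,u})\le t_0+\mathbb E\sum_{t=t_0}^T\big[(q_t-\sigma_t)y_t+\sigma_t\chi_t+\gamma_t+2\xi_t\big].\tag{10}
$$

Let $\psi_t(x)=\min\{1,p_t(\max\{x,a_t\})\}$ and $\Phi_t(x)=\int_x^\infty\psi_t$. Since $\psi_t=1$ on $(-\infty,a_t]$, we have $\Phi_t(x)\ge\max\{0,-x\}$. So the potential
$$
\Upsilon_t=\Phi_t(X)+\mathbb 1[c\ne u]\,X+8F_t(H)
$$
is nonnegative. Its initial value is at most $19a_{t_0}=O(M)$. We follow it through one round, advancing its time index between Steps 2 and 3. We repeatedly use the following observation:
$$
\text{if }S=\max\{X,a_t\}\text{ and }x\ge X-S/2,\text{ then }\max\{x,a_t\}\ge S/2.\tag{11}
$$

**Step 1.** Suppose a restart occurs. By (11) and (7), $\Phi_t(X)$ rises by at most $(S/2)p_t(S/2)\le4F_t(S)$. The term $8F_t(H)$ falls from at least $8F_t(S)$ to at most $4F_t(S)$. So, with or without a restart, the change in potential is at most $-\sigma_t\chi_t$.

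**Step 2.** The increment $\hat y$ of $X$ satisfies
$$
\mathbb E_t\hat y=y_t,\qquad|\hat y|\le1/\xi_t\le S_t/2,\qquad\mathbb E_t\hat y^2\le2/\xi_t\le2S_t^2/t .
$$
By (11) and $|p_t'(s)|\le3p_t(s)/s$, the function $\psi_t$ is Lipschitz on $[X-S_t/2,\infty)$ with constant $48p_t(S_t)/S_t$. Since $\Phi_t'(X)=-q_t$, the expected change is at most $(\sigma_t-q_t)y_t+48\varepsilon_t$.

**Advancing time.** We now have $\max\{X,a_t\}\ge S_t/2$ and $H\ge S_t$. The difference $\psi_{t+1}-\psi_t$ vanishes up to $a_t$ and is at most $3p_t/t$ beyond it. By (7), the potential rises by at most
$$
\frac3tF_t(S_t/2)+\frac{24}tF_t(S_t)\le36\varepsilon_t .
$$

**Step 3.** A refresh with $i_t=c_t$ raises the potential by at most $8F_{t+1}(S_t/2)\le64F_t(S_t)$. After a refresh with $i_t\ne c_t$, the potential equals
$$
\Phi_{t+1}(0)+8F_{t+1}(a_t)\le a_t+9F_{t+1}(a_t)\le37a_t ,
$$
so it has risen by at most $37a_t$. The conditional probability that $i_t\ne c_t$ is at most $q_t+\gamma_t+2\xi_t$. The expected rise is therefore at most
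$$
\frac2t\big[64F_t(S_t)+37a_t(q_t+\gamma_t+2\xi_t)\big]=O(\varepsilon_t+1/t).
$$
Here we used $a_tq_t\le F_t(S_t)$, $a_t=O(t)$ and (8).

Summing these four changes over all rounds and using nonnegativity of the potential gives
$$
\mathbb E\sum_{t=t_0}^T\big[(q_t-\sigma_t)y_t+\sigma_t\chi_t\big]\le O\Big(M+\log T+\sum_{t=t_0}^T\mathbb E\varepsilon_t\Big).
$$
Substituting into (10) and using (8) proves the lemma. ∎

### C.3 Proof of Lemma 9

Write $Q=Q_v$ and $\bar q_t=\mathbb Eq_t$. We first show that
$$
\sum_{t=t_0}^T\bar q_t\le6Q.\tag{12}
$$
If the latest refresh before round $t$ occurred in round $s$, then $c_t=i_s$. The refresh decisions from round $s$ onward are independent of $i_s$. By (9), the expected number of such rounds $t$, given $i_s$, is at most $\frac2{s+1}(s+1)=2$.

Before the first refresh the candidate is arm $1$. The expected length of this period is at most $t_0\le2(t_0-1)$, and arm $1$ was played in the first $t_0-1$ rounds. Hence $\sum_{t=t_0}^T\Pr(c_t\ne v)\le2Q$.

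Since $\pi_t$ excludes $c_t$ and $\nu_t\ge q_t/2$,
$$
\bar q_t/2\le\Pr(i_t\ne c_t)\le\Pr(i_t\ne v)+\Pr(c_t\ne v).
$$
This proves (12).

Each of the two summands of $p_t(S_t)$ is at most $2q_t$. So $F_t(S_t)\le a_t(2q_t)^{2/3}+640\sqrt{2K_2tq_t}$, and Jensen's inequality gives
$$
\mathbb E\varepsilon_t=O\Big((D/t)^{1/3}\bar q_t^{2/3}+(M/t)^{1/2}\bar q_t^{2/3}+(K_2/t)^{1/2}\bar q_t^{1/2}\Big).
$$
The case $Q=0$ is immediate from (12). Otherwise, split each sum at $t=Q$. For $t\le Q$, use $\bar q_t\le1$. For $t>Q$, use Hölder's inequality with (12) and the bounds
$$
\sum_{Q<t\le T}t^{-1}\le2\lambda(Q),\qquad\sum_{t>Q}t^{-3/2}\le3Q^{-1/2}.
$$
This yields
$$
\begin{aligned}
\sum_tt^{-1/3}\bar q_t^{2/3}&\le\tfrac32Q^{2/3}+(2\lambda(Q))^{1/3}(6Q)^{2/3},\\
\sum_tt^{-1/2}\bar q_t^{2/3}&\le2Q^{1/2}+(3Q^{-1/2})^{1/3}(6Q)^{2/3}=O(Q^{1/2}),\\
\sum_tt^{-1/2}\bar q_t^{1/2}&\le2Q^{1/2}+(12Q\lambda(Q))^{1/2}.
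\end{aligned}
$$
Multiplying by $D^{1/3}$, $M^{1/2}$ and $K_2^{1/2}$ respectively and adding gives $O(\Gamma(Q))$. ∎

## D Proofs of Theorems 4–6

### D.1 Proof of Theorem 4: computation

During each block, the learner prepares its inactive copy for the next block, in two stages.

1. It initializes the copy or applies (3), and clears its loss sums. It computes $w$, the $o_i$ and the two alias tables. It draws $B$ independent $\mathrm{Ber}(\gamma)$ bits that mark the probe rounds of the next block. This takes $O(K+B)$ time.
2. If $n$ bits equal one, it draws and stores $\min\{n,k\}$ probes. By Lemma 2, this takes $O(\min\{n,k\}K_1/d)$ time.

Each stage is spread evenly over half of the block. In block $0$ the probe bits are drawn as needed. In a round without a probe, Step 2 chooses among its other options with their conditional probabilities.

A restart takes $O(1)$ time, because the new learner needs no arrays for play in block $0$ and overwrites the old ones as it prepares. Unused random draws affect no play and are invisible to the environment. Drawing them early therefore does not change the law of the process.

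The first stage costs $O(1+K/B)$ per round. Since $k\le3B/L$, the second costs $O(1+K_1/(dL))=O(b)$ per round in the worst case. Given the plays so far, $n\sim\mathrm{Bin}(B,\gamma)$. So by (5), the expected cost of the second stage in any round is
$$
O\Big(1+\frac{\gamma K_1}d\Big)=O\Big(1+\frac{LK_1}{B\Lambda}\Big)=O(1+K/B).
$$

All other work is $O(1)$ per round plus $O(1)$ per loss read. A round reads at most $\lceil K_1/D\rceil\le b$ losses. By (8), the conditional expectation of the number read is at most
$$
\gamma_t\lceil K_1/D\rceil+\kappa_t+2\xi_t=O\big(Kt/S_t^2+1/t\big).
$$
This is $O(1+K/B)$ because $S_t^2\ge Mt$. It is also $O(KD^{-2/3}t^{-1/3})$ because $S_t^2\ge D^{2/3}t^{4/3}$. Summing the latter over $t$ gives the last claim. ∎

### D.2 Proof of Theorem 5: adversarial regime

If $T\le M$, then $\mathrm{Reg}_T\le T\le\sqrt{MT}$. Otherwise $M+\log T=O(\sqrt{MT})$, and the claim follows from (6) with $Q_v\le T$. ∎

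### D.3 Proof of Theorem 6: self-bounding constraints

Write $R=\mathrm{Reg}_T$. By (1), $Q_{i^*}\le(R+C)/\Delta_{\min}$. Also,
$$
\log T\le\lambda_0+\log(D/\Delta_{\min}^3)=O(D\lambda_0/\Delta_{\min}^2).
$$
So the terms $M+\log T$ in (6) are covered by the first two terms of the claimed bound.

If $R\le C$, then (6) also gives $R=O(\Gamma(C/\Delta_{\min})+M+\log T)$. These two bounds together prove the claim. If $R\le D/\Delta_{\min}^2$, there is nothing to prove.

In the remaining case, $Q_{i^*}\le2R/\Delta_{\min}$ and $\lambda(2R/\Delta_{\min})\le\lambda_0$. Since $\Gamma$ is increasing, (6) gives
$$
R=O\left(\Big(\frac{D\lambda_0}{\Delta_{\min}^2}\Big)^{1/3}R^{2/3}+\Big(\frac{K_2\lambda_0+M}{\Delta_{\min}}\Big)^{1/2}R^{1/2}+M+\log T\right).
$$
One of the terms on the right is at least a constant fraction of $R$. Solving for $R$ in each case gives $R=O\big(D\lambda_0/\Delta_{\min}^2+(K_2\lambda_0+M)/\Delta_{\min}\big)$. ∎

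## E Proof of Theorem 7: Lower Bounds

Fix $\Delta\in(0,1/16]$. In environment $\mathbb P_0$, arms outside $\mathcal I$ have loss $1$, arm $v$ has loss $1/2-\Delta$, and arms in $J$ have independent $\mathrm{Ber}(1/2)$ losses.

Fix a window of consecutive rounds. For $i\in J$, environment $\mathbb P_i$ differs from $\mathbb P_0$ only in that arm $i$ has $\mathrm{Ber}(1/2-4\Delta)$ losses during the window. Let $\mathcal A$ be the event that $v$ is played in at least three quarters of the window.

**Lemma 10.** Suppose $\mathbb P_0(\mathcal A)\ge7/8$ and $\mathbb P_i(\mathcal A)\le1/2$ for all $i\in J$. Then, in expectation under $\mathbb P_0$ and within the window, the policy reads $\Omega(|J|/\Delta^2)$ losses and plays outside $\mathcal I$ in $\Omega(\Xi/\Delta^2)$ rounds.

*Proof.* Let $N_i$ count the rounds of the window in which the loss of $i$ is read. The relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2-4\Delta)$ is $-\frac12\log(1-64\Delta^2)\le64\Delta^2$. The chain rule and Pinsker's inequality give
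$$
64\Delta^2\,\mathbb E_0N_i\ge2(3/8)^2 .
$$
Summing over $i\in J$ proves the first claim. Losses of $J$ can be read only when playing outside $\mathcal I$, and at most $b$ at a time. So the expected number of such plays is $\Omega(|J|/(b\Delta^2))$.

Next, let $Y_l$ count the rounds of the window in which the played arm has an out-neighbor in $J_l$, and let $y=\lfloor8\,\mathbb E_0Y_l\rfloor$. By Markov's inequality, the event $\mathcal A'=\mathcal A\cap\{Y_l\le y\}$ has $\mathbb P_0(\mathcal A')\ge3/4$.

Generate the losses of $J_l$ in the $s$-th counted round from row $s$ of a table of independent variables. This does not change the law of the plays. The event $\mathcal A'$ depends only on the first $y$ rows and on independent randomness whose law is the same under $\mathbb P_0$ and under every $\mathbb P_i$ with $i\in J_l$.

On these $y$ rows, the likelihood ratios $d\mathbb P_i/d\mathbb P_0$ for $i\in J_l$ are independent under $\mathbb P_0$. Each has mean $1$ and second moment $(1+64\Delta^2)^y$. So the average $\bar{\mathbb P}$ of these $\mathbb P_i$ satisfies
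$$
\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)=\frac{(1+64\Delta^2)^y-1}{|J_l|}.
$$
Total variation is at most $\frac12\sqrt{\chi^2}$, and $\mathbb P_0(\mathcal A')-\bar{\mathbb P}(\mathcal A')\ge1/4$. Hence $\chi^2\ge1/4$, which gives
$$
64\Delta^2y\ge\log(1+|J_l|/4)\ge\tfrac14\log(1+|J_l|).
$$
Thus $\mathbb E_0Y_l=\Omega(\log(1+|J_l|)/\Delta^2)$. The rounds counted by different $Y_l$ are disjoint, and all are plays outside $\mathcal I$. Summing over $l$ completes the proof. ∎

**Proof of (a) and (c).** Take the window $[1,T]$, and suppose the worst-case regret is at most $\Delta T/32$. Under $\mathbb P_0$ each play other than $v$ costs at least $\Delta$, so $\mathbb P_0(\mathcal A^c)\le1/8$. Under $\mathbb P_i$ each play of $v$ costs $3\Delta$, so $\mathbb P_i(\mathcal A)\le1/2$. Thus Lemma 10 applies, and choosing $\Delta=32R/T$ proves (c).

Each play outside $\mathcal I$ costs at least $1/2$ under $\mathbb P_0$. So for every $\Delta\le1/16$, the worst-case regret either exceeds $\Delta T/32$ or is $\Omega(\Xi/\Delta^2)$. Choosing $\Delta=\frac1{16}\min\{1,(\Xi/T)^{1/3}\}$ proves (a).

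**Proof of (b).** Take the window $(n,2n]$. Sublinear regret under $\mathbb P_0$ gives $\mathbb P_0(\mathcal A)\to1$ as $n\to\infty$.

Under $\mathbb P_i$, consider the regret against arm $i$ at time $2n$. Each of the first $n$ rounds contributes at least $-\Delta$ in expectation. In the window, each play of $v$ contributes $3\Delta$ and every other play contributes at least zero. Therefore
$$
-n\Delta+\tfrac94n\Delta\,\mathbb P_i(\mathcal A)\le o(n),
$$
so $\mathbb P_i(\mathcal A)\le4/9+o(1)$.

Lemma 10 now applies to the window $(2^j,2^{j+1}]$ for all large $j$. The environment $\mathbb P_0$ does not depend on the window, and each such window adds $\Omega(\Xi/\Delta^2)$ to its regret. There are $(1-o(1))\log_2T$ of these windows up to time $T$, which proves (b). ∎
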